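# Approximating the simplest common cause

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest latent variable that makes two observed variables independent is used to rule out confounding and to define what two views of the data share. Its size is measured by the common entropy or by Wyner's common information. Both are NP-hard to compute exactly, but can they be approximated? For variables with $n$ states, we show that the best additive error attainable in polynomial time is $\Theta(\log n)$ under the randomized exponential time hypothesis. This is the order attained by ignoring the data. If NP has no randomized quasi-polynomial algorithms, an error of $(\log n)^{1-\varepsilon}$ is already out of reach. The previous hardness bound for the common entropy was inverse polynomial in $n$. Finally, we show that the obstruction depends on exact independence. If a residual dependence of $\varepsilon$ bits is tolerated, quasi-polynomial time suffices to find latent variables that exceed the two optima by at most $\varepsilon$ and $O(\log(\varepsilon^{-1}\log n))$ bits, for information and entropy respectively.

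## I. Introduction

Much of unsupervised learning explains a dependence between observations by something that was not observed. Such an explanation always exists, since either of two variables, once given, makes the pair independent. The informative question is how simple the explanation can be.

Consider two categorical variables $X$ and $Y$, and a latent variable $W$ given which they are independent. The least possible value of $I(XY;W)$ is Wyner's common information $J$ [1]. The least possible value of $H(W)$ is the common entropy $G$ [2]. In causal discovery, a large $G$ shows that no simple confounder accounts for the data [3]. In multi-view learning, the variable attaining $J$ serves as a shared representation [4]. Both optimization problems are non-convex, and the guarantees for methods such as LatentSearch [3] concern stationary points rather than global optima.

Recently, Bruno and Vaccaro [5] proved that both quantities are NP-hard to compute. For $G$, they also excluded an additive error of order one over the number of positive entries of the probability table. An error that small is immaterial in applications. Moreover, the related minimum-entropy coupling problem is NP-hard and yet has an additive approximation scheme for any fixed number of marginals [6]. Can the simplest common cause likewise be found to within one bit? If not, can any algorithm substantially improve on the range $[0,\log n]$, which is known before seeing the data?

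We answer both questions in the negative under standard complexity assumptions. For both $G$ and $J$, the optimal additive error in polynomial time has order $\log n$ (Theorem 7). This holds even for tables whose mutual information tends to zero. The reduction builds on Khot's quasi-random PCP [7]. We then allow $X$ and $Y$ to remain slightly dependent given $W$, as practical methods do, and obtain quasi-polynomial algorithms with global guarantees (Theorem 9).

Sec. II relates common causes to rectangles in the probability table and lists the results we use. Sec. III proves the hardness theorem, and Sec. IV treats approximate independence. Sec. V compares our results with earlier work and states what remains open.

**Notations:** Logarithms are base 2, and $[n]=\{1,\dots,n\}$. The law of $(X,Y)$ is an explicitly given rational $n\times n$ table $P$. For probability vectors $a,b$, we write $a\otimes b$ for the product table. The degree of a polynomial is its total degree. Quasi-polynomial time means time $2^{(\log n)^{O(1)}}$. Randomized algorithms must succeed with probability at least $2/3$.

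## II. Common causes, common entropy and rectangles

We begin with an example. Let $(X,Y)$ be uniform on the pairs with $X\neq Y$. The mutual information tends to zero as $n$ grows. Given a common cause, however, $X$ and $Y$ must have disjoint supports, which leaves at most $n^2/4$ pairs. The latent variable therefore carries at least $2-o(1)$ bits about the observations. Thus a few zeros can have a substantial informational cost.

In general, a common cause is a decomposition
$$P=\sum_w \pi_w\, a_w\otimes b_w .$$
Optimizing over decompositions gives
$$G(P)=\min H(\pi),\qquad J(P)=H(P)-\max\sum_w\pi_w\big[H(a_w)+H(b_w)\big]. \tag{1}$$
We have $0\le J\le G\le\log n$, so the answer $\frac12\log n$ always has error at most $\frac12\log n$. A *rectangle* is the product of a set of rows and a set of columns.

**Observation 1.** *(i) If every rectangle in the support of $P$ has at most $A$ cells, then $J(P)\ge H(P)-\log A$.*

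*(ii) If $P$ dominates, entry by entry, a sum of $T$ non-negative rank-one matrices of total mass $1-\xi$, then $G(P)\le 1+\log T+\xi\log n$.*

For (i), each $a_w\otimes b_w$ is supported on such a rectangle, so its entropy is at most $\log A$. For (ii), split the remainder into its $n$ rows and condition on whether $W$ indexes one of these rows.

We use the following three published results.

**(F1) Minimum distance [8, 9].** Given a nonzero binary linear code of length $N$ and an integer $r\ge1$, it is NP-hard to distinguish the following cases. In the YES case, some nonzero codeword has weight at most $r$. In the NO case, every nonzero codeword has weight at least $2r$.

**(F2) Low-degree testing [10, 11].** There is an absolute constant $c\ge1$ with the following property. Let $0<\delta<1$, let $K$ be a field of size $q\ge c(\Delta\nu/\delta)^c$, and let $\varphi:K^\nu\to K$. Suppose that
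$$\mathbb E_{x,x'\in K^\nu}\max_{\deg g\le\Delta}\Pr_{t\in K}[\varphi(x+tx')=g(t)]\ge\delta .$$
Then some polynomial of degree at most $\Delta$ agrees with $\varphi$ on at least a fraction $\delta^c/c$ of $K^\nu$.

**(F3) Continuity [12].** If two laws of $(U,V)$ are within total variation distance $\tau\le1/2$ and $U$ takes at most $n'$ values, then the two values of $H(U|V)$ differ by $O(\tau\log(n'/\tau))$. The bound does not depend on the alphabet of $V$.

We also use the Schwartz–Zippel bound: a nonzero polynomial of degree at most $\Delta$ vanishes on at most a fraction $\Delta/q$ of its inputs.

## III. Hardness under exact independence

Fix an instance of (F1), padded with zero coordinates so that $N$ is large and $2r\le N$. The reduction has integer parameters $k\ge3$, $D\ge1$ and $m\ge2$, which may depend on $N$. Put
$$R=2^{k-3},\quad B=\binom{2D+8}{8},\quad d=4B,\quad h=2d+1,\quad \nu=D(Rm+R^2m^2).$$
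Let $K$ be the field with $q=2^{\nu^2}$ elements, and let $\operatorname{Tr}:K\to\mathbb F_2$ be its trace. We require
$$m^D\ge N^{k+1},\qquad R\ge c_0B^2, \tag{2}$$
where $c_0\ge1$ is an absolute constant fixed in Lemma 4. It follows that $\nu\ge\max\{\log N,R^2,D\}$ and $d=O(\nu^{1/4})$.

All asymptotic statements refer to $N\to\infty$. We call a quantity *negligible* if it is $2^{-\Omega(\nu^2)}$. It remains negligible after multiplication by $2^{O(\nu)}$.

Lemmas 2–4 follow Khot's route [7] from minimum distance, through homogeneous constraints on a polynomial, to a Fourier analysis. We prove a variant with two features that we need. It allows $d$ to grow, and its vector-valued multipliers give the covering property of Lemma 5.

### A. From sparse codewords to polynomials

A *check* consists of six points $z_1,\dots,z_6\in K^\nu$ and a system of homogeneous linear equations in six unknowns. A polynomial $f$ *passes* the check if $f(z_1),\dots,f(z_6)$ solve the system.

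**Lemma 2.** *With probability $1-o(1)$, one can construct in time $2^{O(\nu^2)}$ a sampler of checks, running within the same time bound, with the following properties. In the YES case, some nonzero polynomial of degree at most $2D$ passes with probability at least $3/4$. In the NO case, every nonzero polynomial of degree at most $2D$ passes with probability at most $\sigma=2(2/3)^R$.*

*Proof.* The $k$-th tensor power of the code has length $N^k$. Its minimum distance is at most $r^k$ in the YES case and at least $(2r)^k$ in the NO case. Map its words to $m^D$ random parities, each containing every position independently with probability $p=(2r)^{-k}\ge N^{-k}$. On a word of weight $\ell$, a parity equals 1 with probability $(1-(1-2p)^\ell)/2$.

In the NO case this probability exceeds $0.43$ for every nonzero word. Hoeffding's inequality and a union bound over at most $2^{N^k}$ words show that, with probability $1-o(1)$, all their images have relative weight at least $1/3$. In the YES case it lies in $[p,2^{-k}]$ for a lightest nonzero word. With probability $1-o(1)$, the image of that word is nonzero and has relative weight at most $2^{1-k}$.

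Take the $K$-span of the image code. The lower bound $1/3$ persists, as one sees by expanding a word in an $\mathbb F_2$-basis of $K$. Regard each word $y$ as an array indexed by $[m]^D$. Place $R$ copies of it along the diagonal of an otherwise zero array $\bar y$ indexed by $[Rm]^D$. The arrays $\bar y$ form a proper subspace $\mathcal C$. We identify arrays with $D$-linear forms on $(K^{Rm})^D$.

Draw independent uniform positions $a^1,\dots,a^R\in[m]^D$ and scalars $\beta_1,\dots,\beta_R\in K$. For $l\in[D]$, let the $i$-th block of $\xi_l\in K^{Rm}$ be the unit vector at $a^i_l$, multiplied by $\beta_i$ when $l=1$. Then
$$\bar y(\xi)=\sum_{i=1}^R\beta_i\,y_{a^i}.$$
In the YES case, the light word has $\bar y(\xi)=0$ with probability at least $1-R2^{1-k}=3/4$. In the NO case, every nonzero word has $\bar y(\xi)=0$ with probability at most $(2/3)^R+1/q$.

It remains to enforce membership in $\mathcal C$. Let $M\ne0$ be a square matrix with kernel $\mathcal C$. View it as a $2D$-linear form $M(u,v)$, where $u,v\in(K^{Rm})^D$ correspond to rows and columns. Fix $u^\circ,v^\circ$ with $M(u^\circ,v^\circ)=1$.

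The $\nu$ variables of $f$ are $D$ vectors $u_l\in K^{Rm}$ and $D$ matrices $Z_l\in K^{Rm\times Rm}$. Write $v\otimes v'$ for the tuple of matrices $v_l{v'_l}^{\mathsf T}$, and $\mathbb I$ for the tuple of identity matrices. Draw $u,Z,v,v'$ and $t\in K^{2D}$ uniformly, and draw $\xi$ as above. The check is
$$\begin{aligned}
f(t_1u_1,\dots,t_Du_D,t_{D+1}Z_1,\dots,t_{2D}Z_D)&=t_1\cdots t_{2D}\,f(u,Z),\\
f(u,v\otimes v')&=M(u,v)\,f(u^\circ,v^\circ\otimes v'),\\
f(u,\mathbb I)&=0,\\
f(u^\circ,v^\circ\otimes\xi)&=0 .
\end{aligned}$$
It involves six points.

For an array $e$, let $f_e$ be the unique $2D$-linear form with $f_e(u,v\otimes v')=M(u,v)e(v')$. It satisfies the first two equations identically. Moreover,
$$f_e(u,\mathbb I)=(Me)(u),\qquad f_e(u^\circ,v^\circ\otimes\xi)=e(\xi).$$
Taking $e=\bar y$ for the light word proves the YES case.

For the NO case, let $f\neq0$ have degree at most $2D$. If one of the first three equations is not a polynomial identity, it holds with probability at most $4D/q\le\sigma$. Otherwise, the first equation makes $f$ linear in each of its $2D$ blocks. The second gives $f=f_e$ for some $e\ne0$, and the third gives $e\in\mathcal C$. The fourth then holds with probability at most $(2/3)^R+1/q\le\sigma$. ∎

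From now on we fix a sampler with these properties. A *view* consists of a random check and two further independent uniform points $z_7,z_8\in K^\nu$. It defines the map
$$x(s)=\sum_{i=1}^8s_iz_i,\qquad s\in K^8 .$$
Let $\mathcal V$ be the space of polynomials of degree at most $2D$ on $K^8$ whose values at the first six unit vectors solve the check. A polynomial $f$ of degree at most $2D$ passes exactly when $f\circ x\in\mathcal V$.

For independent uniform $s,s'$, the last two coordinates form an invertible $2\times2$ matrix except with probability at most $2/q$. When they do, $x(s)$ and $x(s')$ are independent and uniform. We refer to this as *pairwise independence*.

**Lemma 3.** *In the NO case, every $\varphi:K^\nu\to K$ satisfies*
$$\mathbb E_{\rm view}\max_{g\in\mathcal V}\Pr_s\big[g(s)=\varphi(x(s))\ne0\big]\le(4c+2)\,\sigma^{1/(c+1)} .$$

*Proof.* Put $\delta=\sigma^{1/(c+1)}$ and $\delta'=\delta^c/c$. Both are at least $2^{-O(\nu)}$, so (F2) applies with $\Delta=2D$.

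List the polynomials of degree at most $2D$ that agree with $\varphi$ on at least a fraction $\delta'/2$ of the points. For any $\ell$ of them, inclusion–exclusion gives $\ell\delta'/2-2D\ell^2/q\le1$. This fails for $\ell=\lfloor4/\delta'\rfloor+1$, so the list has at most $4/\delta'$ members.

Let $U$ be the set of points where $\varphi$ differs from every listed polynomial. Define $\varphi'=\varphi$ on $U$, and choose its other values independently and uniformly. Every polynomial of degree at most $2D$ has fewer than $\delta'q^\nu/2$ agreements with $\varphi'$ inside $U$. It has that many outside $U$ with probability at most $\exp(-\delta'^2q^\nu/8)$. There are at most $q^{(\nu+1)^{2D}}$ such polynomials, so for some choice of $\varphi'$ all of them have agreement below $\delta'$. By (F2), the average best agreement of this $\varphi'$ on lines is below $\delta$.

Restrict $g$ to a random line $s+ts'$ in $K^8$. The image of this line is $x(s)+tx(s')$, so pairwise independence gives
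$$\mathbb E\max_{g\in\mathcal V}\Pr_s[g(s)=\varphi'(x(s))]\le\delta+2/q .$$
This bounds the contribution of the points with $x(s)\in U$.

At any other point counted in the lemma, $g(s)=f(x(s))$ for a nonzero listed $f$. Such an $f$ passes the check with probability at most $\sigma$. When it fails, $f\circ x$ differs from every $g\in\mathcal V$ and agrees with it on at most a fraction $2D/q$. These points contribute at most $(4/\delta')(\sigma+2D/q)$. The total is $(4c+1)\delta$ plus a negligible term. ∎

### B. Excluding large rectangles

Let $\Omega=K^\nu\times K^h$. We call the second component of a point of $\Omega$ its *multiplier*. Rows and columns of our table will be words whose letters are $d$-tuples of points of $\Omega$.

A *column letter* $\chi$ consists of $d$ independent uniform points. To draw a *row letter* $\rho$, draw a view and independent uniform $s^1,\dots,s^d\in K^8$. Then draw $(\lambda_1,\dots,\lambda_d)\in(K^h)^d$ uniformly subject to
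$$\sum_{i=1}^dg(s^i)\lambda_i=0\qquad\text{for all }g\in\mathcal V. \tag{3}$$
The points of $\rho$ are $(x_i,\lambda_i)$, where $x_i=x(s^i)$.

**Lemma 4.** *In the NO case, every set $S\subseteq\Omega$ of density $\mu$ satisfies $\Pr[\rho\subseteq S]\le\mu^d+4^{-d}/8$.*

*Proof.* Expand the indicator of each fibre of $S$ as
$$\mathbf 1_S(x,\lambda)=\sum_{\alpha\in K^h}\widehat S_x(\alpha)(-1)^{\operatorname{Tr}\langle\alpha,\lambda\rangle}.$$
Parseval's identity gives $\sum_\alpha\widehat S_x(\alpha)^2\le1$. Put $\theta=4^{-d}/32$ and
$$\mathcal L(x)=\{\alpha\neq0:|\widehat S_x(\alpha)|\ge\theta\}.$$
Each of these lists has at most $\theta^{-2}$ members.

Call $B$ points of $K^8$ *interpolating* if no nonzero polynomial of degree at most $2D$ vanishes on all of them. These polynomials form a space of dimension $B$. As long as some nonzero polynomial vanishes on the points drawn so far, a new random point lowers the dimension of the vanishing subspace with probability at least $1-2D/q$. Hence, except with negligible probability, every $B$ of the points $s^i$ are interpolating. On that event, averaging over (3) gives
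$$\Pr_\lambda[\rho\subseteq S]=\sum_{g\in\mathcal V^h}\prod_{i=1}^d\widehat S_{x_i}\big(g(s^i)\big). \tag{4}$$

Call such an outcome *heavy* if some $g\in\mathcal V^h$ has $g(s^i)\in\mathcal L(x_i)$ for $B+1$ of the last $2B$ indices. We first show that heavy outcomes are rare. Enumerate the lists by at most $\theta^{-2}$ functions $K^\nu\to K^h$, padding with zeros. Applying Lemma 3 to each coordinate of each function gives
$$\zeta:=\mathbb E\max_{g\in\mathcal V^h}\Pr_s[g(s)\in\mathcal L(x(s))]\le h\theta^{-2}(4c+2)\sigma^{1/(c+1)} .$$
For a fixed set of $B+1$ indices, the first $B$ leave at most $\theta^{-2B}$ candidates for $g$, and the last supplies a fresh uniform point. The probability of a heavy outcome is therefore at most
$$4^B\theta^{-2B}\zeta\le2^{O(B^2)-\Omega(R)} .$$
The implied constants are absolute. We fix $c_0$ in (2) so that this is at most $\theta$.

Suppose the outcome is not heavy. A nonzero $g$ vanishes at fewer than $B$ of the points, so it is nonzero at $B+1$ or more of the last $2B$. One of the corresponding factors in (4) then has modulus below $\theta$. Also, $g$ is determined by its values at the first $B$ points, and separately by its values at the next $B$. Cauchy–Schwarz and Parseval give
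$$\sum_{g\in\mathcal V^h}\prod_{i=1}^{2B}\big|\widehat S_{x_i}(g(s^i))\big|\le1 .$$
The terms of (4) with $g\neq0$ thus contribute at most $\theta$.

The term $g=0$ has expectation $\mathbb E\bar\mu^d$, where $\bar\mu=\mathbb E_s\widehat S_{x(s)}(0)$. Pairwise independence gives $\mathbb E(\bar\mu-\mu)^2\le2/q$, so $\mathbb E\bar\mu^d\le\mu^d+d\sqrt{2/q}$. Altogether, $\Pr[\rho\subseteq S]\le\mu^d+3\theta$. ∎

### C. Covering by large rectangles

One large rectangle would not suffice in the YES case, since it carries only a small part of the probability. We need many rectangles whose average reproduces a table that the reduction can write down without knowing the solution. A similar passage from one solution to a cover appears in the hardness of the chromatic number [13]. Here we must also avoid exceeding the prescribed value of any cell.

Define the weight of a pair of letters by
$$\omega(\rho,\chi)=\begin{cases}0&\text{if they share a point},\\ 1&\text{if they share no point and the $K$-spans of their multipliers meet only in }0,\\ 2^d&\text{otherwise.}\end{cases}$$
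For independent letters, $\omega\ne1$ has negligible probability. Indeed, they share a point with probability at most $d^2/|\Omega|$. Each multiplier of $\chi$ lies in the span of the earlier ones and those of $\rho$ with probability at most $q^{2d-h}=1/q$.

In the YES case, let $f$ be the polynomial of Lemma 2. For uniform $w\in K^h$, put
$$S_w=\{(x,\lambda):\operatorname{Tr}(f(x)\langle w,\lambda\rangle)=0\},$$
$$p(\rho)=\Pr_w[\rho\subseteq S_w],\qquad p'(\chi)=\Pr_w[\chi\cap S_w=\emptyset].$$

**Lemma 5.** *In the YES case, $p(\rho)\ge2^{-d}$ for every $\rho$, and $p(\rho)\ge2^{1-d}$ with probability at least $3/4$. Except with negligible probability, $p'(\chi)=2^{-d}$. For every pair of letters,*
$$\Pr_w[\rho\subseteq S_w,\ \chi\cap S_w=\emptyset]\le\omega(\rho,\chi)\,p(\rho)\,p'(\chi), \tag{5}$$
*with equality when $\omega(\rho,\chi)=1$.*

*Proof.* The event $\rho\subseteq S_w$ is a system of $d$ homogeneous $\mathbb F_2$-linear equations in $w$. If $f$ passes the check, then (3) gives $\sum_if(x_i)\lambda_i=0$. The equations then sum to zero, so their rank is at most $d-1$.

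The event $\chi\cap S_w=\emptyset$ is a system of $d$ affine equations. Its probability is therefore either zero or at least $2^{-d}$. It equals $2^{-d}$ when the multipliers are linearly independent over $K$ and $f$ is nonzero at all $d$ points. This condition fails with negligible probability.

If $\omega=0$, the two events in (5) exclude each other. If $\omega=1$, they depend on the restrictions of $\langle w,\cdot\rangle$ to subspaces meeting only in $0$, so they are independent. If $\omega=2^d$, then either $p'(\chi)=0$ or the right side of (5) is at least $p(\rho)$. ∎

### D. The informational gap

We now amplify the difference between the two cases by a randomized product, as in Ref. [14]. Fix a constant integer $j\ge4$ and put
$$L=\nu^j,\qquad n=2^{(2d+2)L}.$$
Draw $n$ independent rows $\boldsymbol\rho$, each a word of $L$ independent row letters. Draw $n$ columns $\boldsymbol\chi$ in the same way from column letters. Repeated words count as distinct symbols. Let $P$ be proportional to
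$$\omega(\boldsymbol\rho,\boldsymbol\chi)=\prod_{l=1}^L\omega(\rho_l,\chi_l).$$
The whole construction takes time polynomial in $n$.

**Lemma 6.** *With probability $1-o(1)$, the table has $I(X;Y)=o(1)$ and*
$$G(P)\le(2d-\tfrac12)L\quad\text{in the YES case},\qquad J(P)\ge(2d-\tfrac14)L\quad\text{in the NO case}.$$

*Proof.* For single letters, $\mathbb E|\omega-1|$ is negligible. The same holds for words, because $|\prod_l\omega_l-1|\le\prod_l(1+|\omega_l-1|)-1$. By Markov's inequality, we may assume that the average of $|\omega-1|$ over the table is negligible. The weights are integers, so all but a negligible fraction of them equal 1. Also, $P$ is at negligible distance from the uniform table. By (F3), $H(P)=2\log n-o(1)$, and hence $I(X;Y)=o(1)$.

*The NO case.* Fix sets $S_1,\dots,S_L\subseteq\Omega$ with densities $\mu_1,\dots,\mu_L$. Let $\alpha$ be the probability that a random row has $\rho_l\subseteq S_l$ for all $l$. Let $\beta$ be the probability that a random column has $\chi_l\cap S_l=\emptyset$ for all $l$. With $\tau=4^{-dL}$, Lemma 4 gives
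$$\alpha\beta\le\prod_{l}\big(\mu_l^d+4^{-d}/8\big)(1-\mu_l)^d\le(9/8)^L\tau .$$
By the exponential Markov inequality, more than $(2\alpha+\tau)n$ sampled rows qualify with probability at most $e^{-\tau n}=e^{-4^L}$. The same bound holds for columns, with $\beta$ in place of $\alpha$. Since $|\Omega|=q^{\nu+h}\le2^L$, there are at most $2^{L2^L}$ choices of the sets. With probability $1-o(1)$, neither bound is exceeded for any choice.

Now take a rectangle in the support of $P$. Let $S_l$ consist of all points in the $l$-th letters of its rows. The $l$-th letters of its columns must avoid $S_l$. The number of its cells is therefore at most
$$(2\alpha+\tau)(2\beta+\tau)n^2\le9\,(9/8)^L\tau n^2 .$$
Observation 1(i) proves the claim, since $\log(9/8)<1/4$.

*The YES case.* Extend $p$ and $p'$ multiplicatively to words. Call a row good if $p(\boldsymbol\rho)\ge2^{-(d-2/3)L}$, and call a column good if $p'(\boldsymbol\chi)=2^{-dL}$. By Lemma 5 and the inequalities of Hoeffding and Markov, we may assume that all but a negligible fraction of the rows and columns are good.

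For uniform $\mathbf w=(w_1,\dots,w_L)$, define
$$\Phi_{\mathbf w}(\boldsymbol\rho,\boldsymbol\chi)=\frac{\mathbf 1[\rho_l\subseteq S_{w_l}\ \forall l]}{p(\boldsymbol\rho)}\cdot\frac{\mathbf 1[\chi_l\cap S_{w_l}=\emptyset\ \forall l]}{p'(\boldsymbol\chi)}$$
on good rows and columns, and set it to zero elsewhere. This matrix has rank at most one, and its entries lie in $[0,\Gamma]$ with $\Gamma=2^{(2d-2/3)L}$. By (5), its expectation is at most $\omega$ in every cell. The expectation equals 1 in each cell with a good row, a good column and weight 1.

Let $\bar\Phi$ be the average of $T=\lceil\Gamma\rceil L^2$ independent copies. It vanishes wherever $\omega=0$. Elsewhere $\omega\ge1$, and the Chernoff bound gives $\bar\Phi\le(1+1/\nu)\omega$ except with probability $\exp(-L^2/(3\nu^2))$. In a cell with expectation 1, it also gives $\bar\Phi\ge1-1/\nu$ except with the same probability. Since $L^2/\nu^2\ge\nu^2L$ and $\log n=o(\nu L)$, some outcome satisfies all these inequalities simultaneously.

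Divide this $\bar\Phi$ by $(1+1/\nu)\sum\omega$. The result is dominated by $P$ and has mass $1-O(1/\nu)$. Observation 1(ii) gives
$$G(P)\le1+\log T+O(dL/\nu)=(2d-\tfrac23)L+o(L).\qquad∎$$

Since $J\le G$, an estimate of either quantity with error below $L/8$ decides the instance. It remains to choose the parameters.

**Theorem 7.** *The following statements hold for both $G$ and $J$, even on tables with $I(X;Y)=o(1)$.*

*(a) Suppose that, for some $\gamma_0>0$, SAT on formulas of length $\ell$ has no randomized algorithm running in time $2^{O(\ell^{\gamma_0})}$. This follows from the randomized exponential time hypothesis. Then for every $a\ge1$ there is $\kappa>0$ such that no randomized algorithm running in time $2^{O(\log^an)}$ achieves additive error $\kappa\log n$. In particular, the optimal error in polynomial time is $\Theta(\log n)$.*

*(b) Suppose only that SAT has no randomized quasi-polynomial algorithm. Then for every $\varepsilon>0$, no randomized quasi-polynomial algorithm achieves additive error $(\log n)^{1-\varepsilon}$.*

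*Proof.* For (a), fix a small $\gamma>0$ and take $m=\lceil N^\gamma\rceil$, $D=\lceil(k+1)/\gamma\rceil$ and $j=4$. Since $B=O((k/\gamma)^8)$, a large constant $k$ satisfies (2). Then $d$ is constant, $\log n=O(N^{8\gamma})$, and
$$\frac L8=\frac{\log n}{16(d+1)} .$$
An algorithm with $\kappa<1/(16(d+1))$ would decide (F1) in time $2^{O(N^{8a\gamma})}$. The length $N$ is bounded by a fixed polynomial in $\ell$, so a small enough $\gamma$ contradicts the hypothesis. The matching upper bound is the constant answer $\frac12\log n$.

For (b), take $m=2$, $k=\lceil20\log\log N\rceil$ and $D=\lceil(k+1)\log N\rceil$. Then $B^2=O(D^{16})=o(R)$, so (2) holds. Both $\nu$ and $\log n$ are polylogarithmic in $N$, so the reduction takes quasi-polynomial time. Choose $j\ge4$ with $(j+1)\varepsilon>1$. Since $\log n\le\nu^{j+1}$, we have $(\log n)^{1-\varepsilon}=o(L)$. ∎

## IV. Allowing a residual dependence

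The hard tables exploit the requirement that every zero be respected exactly. In applications, one usually accepts a latent variable with a small value of $I(X;Y|W)$ [3, 4]. We show that this tolerance makes it possible to compete with the exact optima in quasi-polynomial time. The parameters of Sec. III play no further role.

We penalize the failure of the model in the $\ell_1$ norm, which confines the dual variables to a box. This device has been used for relaxed causal assumptions in Bell and instrumental scenarios [15, 16]. In our problem, the box allows the remaining search over products to be handled by the sampling argument of Lipton, Markakis and Mehta [17].

Fix $\Lambda\ge1$ and $0<\eta<1$. Suppose each product $a\otimes b$ can be assigned a *type* $\tau$ from a finite list, at a non-negative cost
$$C_\tau(a,b)=a^{\mathsf T}E_\tau b+\phi_\tau(a)+\psi_\tau(b).$$
The entries of $E_\tau$ lie in $[0,\Lambda]$. The functions $\phi_\tau,\psi_\tau$ are lower semicontinuous and may take the value $+\infty$. We assume that either one, plus any linear function, can be minimized efficiently over the simplex. Let $\mathrm{OPT}$ be the infimum of the average cost over typed decompositions of $P$.

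**Lemma 8.** *In time $n^{O(\Lambda^2\eta^{-2}\log n)}$ per type, one can find $T=O(n^2\Lambda^2/\eta^2)$ typed products whose average cost $\bar C$ and average table $Q$ satisfy*
$$\bar C+\Lambda\|Q-P\|_1\le\mathrm{OPT}+\eta .$$

*Proof.* For $F\in[-\Lambda,\Lambda]^{n\times n}$, let
$$\ell_F(\tau,a,b)=C_\tau(a,b)+\langle F,a\otimes b-P\rangle .$$
Averaging over decompositions of $P$ shows that $\min\ell_F\le\mathrm{OPT}$. Let $(\tau,a,b)$ be a minimizer, and put $A=E_\tau+F$. By Hoeffding's inequality, some empirical distribution $\hat b$ of $O(\Lambda^2\eta^{-2}\log n)$ draws from $b$ satisfies $\|A(b-\hat b)\|_\infty\le\eta/4$.

Let $a'$ minimize $a'^{\mathsf T}A\hat b+\phi_\tau(a')$, and then let $b'$ minimize $a'^{\mathsf T}Ab'+\psi_\tau(b')$. We obtain
$$\ell_F(\tau,a',b')\le\ell_F(\tau,a',b)\le\ell_F(\tau,a,b)+\eta/2 .$$
Thus, for any $F$, enumerating all types and all empirical distributions finds a typed product with $\ell_F\le\mathrm{OPT}+\eta/2$.

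Run projected online gradient ascent on $F$ against these responses [18]. The box has Euclidean diameter $2\Lambda n$ and the gradients have norm at most 2, so the average regret is $O(\Lambda n/\sqrt T)$. Choose $T$ to make it at most $\eta/2$. The maximum over $F$ of the average of $\ell_F$ over the responses is then at most $\mathrm{OPT}+\eta$. This maximum equals $\bar C+\Lambda\|Q-P\|_1$. ∎

The argument tolerates errors of a small constant times $\eta$ in each minimization, so finite precision suffices. We suppress factors polynomial in the input length.

**Theorem 9.** *Let $n\ge4$ and $0<\varepsilon\le1/2$. In time $2^{\operatorname{poly}(\varepsilon^{-1}\log n)}$, one can compute conditional laws of latent variables $W$ and $W'$ given $(X,Y)\sim P$ such that*
$$I(X;Y|W)\le\varepsilon,\qquad I(XY;W)\le J(P)+\varepsilon,$$
$$I(X;Y|W')\le\varepsilon,\qquad H(W')\le G(P)+O\big(\log(\varepsilon^{-1}\log n)\big).$$
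*The algorithm for $W$ is deterministic, and the one for $W'$ is randomized.*

*Proof.* Put $\eta=\varepsilon/(c_1\log(n/\varepsilon))$ and $\Lambda=c_2\eta^{-1}\log n$, with $c_1,c_2$ large constants. Both cost functions below have $\mathrm{OPT}=O(\log n)$, so Lemma 8 gives $\|Q-P\|_1\le\eta$.

A mixture of products $Q$ within $O(\eta)$ of $P$ defines a latent variable for $P$: given $(x,y)$, draw it from the posterior of the mixture, or arbitrarily if $Q(x,y)=0$. The resulting joint law is within $O(\eta)$ of the joint law of the mixture. By (F3), each of $H(X|W)$, $H(X|Y,W)$ and $H(XY|W)$ changes by at most $\varepsilon/2$. In particular, the residual dependence is at most $\varepsilon$.

*Information.* Use one type, with cost $2\log n-H(a)-H(b)$. The required minimizers are softmax vectors. By (1), $\mathrm{OPT}=2\log n-H(P)+J(P)$. The mixture from Lemma 8 therefore has $H(XY|W)\ge H(P)-J(P)-\eta$. Transferring it to $P$ proves the first claim.

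*Entropy.* Use integer types $(i,j,k)$ with $0\le i,j\le\log n$ and $0\le k\le k_{\max}=\lceil\log(\Lambda n^2)\rceil$. Call a cell *light* for this type if $P(x,y)<2^{-i-j-k}$. If $\|a\|_\infty\le2^{-i}$ and $\|b\|_\infty\le2^{-j}$, the cost is
$$k+\Lambda\,(a\otimes b)(\text{light cells}).$$
Otherwise it is infinite. The required minimizations are linear programs.

To bound $\mathrm{OPT}$, take a decomposition attaining $G(P)$. Append to $W$ the integers $\lfloor\log(1/a_W(X))\rfloor$ and $\lfloor\log(1/b_W(Y))\rfloor$. This preserves conditional independence. Each integer is non-negative with mean at most $\log n$, so the entropy grows by $O(\log\log n)$.

In each new component $\pi\,a\otimes b$, the nonzero entries of $a$ lie in $(2^{-i-2},2^{-i}]$ for some admissible $i$. The same holds for $b$ with some $j$. Assign $k=\min\{\lceil\log(1/\pi)\rceil+4,\ k_{\max}\}$. Since $P\ge\pi\,a\otimes b$, the component meets no light cell unless $k=k_{\max}$. Cells that are light for a type with $k=k_{\max}$ have total probability at most $1/\Lambda$. Hence
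$$\mathrm{OPT}\le G(P)+O(\log\log n).$$

Lemma 8 now returns products $Q_1,\dots,Q_T$. The average of their labels $k_w$ is at most $\mathrm{OPT}+\eta$, and their average mass on light cells is at most $\eta$. We thin this mixture by sampling, as in Wyner's covering argument [1]. Put $t_w=\eta^22^{-k_w}$. If $t_w\le1/T$, set $\pi'_w=1/T$. Otherwise, independently set $\pi'_w=t_w$ with probability $1/(Tt_w)$, and $\pi'_w=0$ with the remaining probability. In both cases, $\mathbb E\pi'_w=1/T$ and $\operatorname{Var}\pi'_w\le t_w/T$.

Let $Q'=\sum_w\pi'_wQ_w$. Outside its light cells, $Q_w\le2^{k_w}P$. The non-light contributions to $Q'(x,y)$ therefore have total variance at most $\eta^2P(x,y)Q(x,y)$, and
$$\mathbb E\|Q'-Q\|_1\le\eta\sum_{x,y}\sqrt{P(x,y)Q(x,y)}+2\eta\le3\eta .$$
Also, $\sum_w\pi'_wk_w$ has variance at most $\eta^2\max_kk^22^{-k}\le2\eta^2$. With probability at least $2/3$, we thus have both $\|Q'-Q\|_1\le12\eta$ and $\sum_w\pi'_wk_w\le\mathrm{OPT}+2$.

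The weights $\pi'_w$ then sum to $1+O(\eta)$, and each nonzero weight is at least $t_w$. After normalization, their entropy is at most $\mathrm{OPT}+2\log(1/\eta)+O(1)$. By (F3), transferring the mixture to $P$ changes this entropy by $O(\eta\log(T/\eta))=O(1)$. This proves the second claim. ∎

Theorem 9 does not conflict with Theorem 7, because an approximate common cause can be much simpler than every exact one. For the tables of Lemma 6, even a constant $W$ has residual dependence $o(1)$.

## V. Discussion

We have determined the order of the best additive error with which the common entropy and Wyner's common information can be computed in polynomial time. Under the randomized exponential time hypothesis, no such algorithm improves on the data-independent answer by more than a constant factor in the worst case. This also applies to methods that return an exact decomposition, since its cost can be evaluated. With a small residual dependence, the exact optima can be nearly matched in quasi-polynomial time.

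Apart from Ref. [5], the closest hardness results concern bipartite cliques. Khot's construction gives hardness of finding one large rectangle [7, 19], but that rectangle may hold a vanishing part of the probability. Covering all cells by few rectangles is also hard to approximate [20], but that number can be determined by cells of vanishing total probability. The quantities $G$ and $J$ are averages over an exact decomposition. Lemmas 5 and 6 supply what such averages require, namely a nearly exact weighted cover of a table that does not depend on the hidden solution.

Our complexity assumptions are stronger than the assumption $\mathrm P\neq\mathrm{NP}$ used in Ref. [5], and we do not obtain NP-hardness of a logarithmic error. The constant $\kappa$ is small, so the best constant and the existence of a constant-factor multiplicative approximation remain open. It is also open whether the running time in Theorem 9 can be made polynomial for fixed $\varepsilon$.

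## References

[1] A. D. Wyner, The common information of two dependent random variables, IEEE Trans. Inf. Theory 21 (1975).

[2] G. R. Kumar, C. T. Li and A. El Gamal, Exact common information, ISIT (2014).

[3] M. Kocaoglu, S. Shakkottai, A. G. Dimakis, C. Caramanis and S. Vishwanath, Applications of common entropy for causal inference, NeurIPS (2020).

[4] E. Sula and M. Gastpar, Common information components analysis, Entropy 23 (2021).

[5] R. Bruno and U. Vaccaro, Wyner's common information and the common entropy are NP-hard to compute, arXiv:2610.15402 (2026).

[6] S. Compton, Efficient ε-approximate minimum-entropy couplings, arXiv:2509.19598 (2025).

[7] S. Khot, Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique, SIAM J. Comput. 36 (2006).

[8] I. Dumer, D. Micciancio and M. Sudan, Hardness of approximating the minimum distance of a linear code, IEEE Trans. Inf. Theory 49 (2003).

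[9] Q. Cheng and D. Wan, A deterministic reduction for the gap minimum distance problem, IEEE Trans. Inf. Theory 58 (2012).

[10] S. Arora and M. Sudan, Improved low-degree testing and its applications, Combinatorica 23 (2003).

[11] P. Harsha, M. Kumar, R. Saptharishi and M. Sudan, An improved line-point low-degree test, FOCS (2024).

[12] R. Alicki and M. Fannes, Continuity of quantum conditional information, J. Phys. A 37 (2004).

[13] U. Feige and J. Kilian, Zero knowledge and the chromatic number, J. Comput. Syst. Sci. 57 (1998).

[14] P. Berman and G. Schnitger, On the complexity of approximating the independent set problem, Inf. Comput. 96 (1992).

[15] R. Chaves, R. Kueng, J. B. Brask and D. Gross, Unifying framework for relaxations of the causal assumptions in Bell's theorem, Phys. Rev. Lett. 114, 140403 (2015).

[16] N. Miklin, M. Gachechiladze, G. Moreno and R. Chaves, Causal inference with imperfect instrumental variables, arXiv:2111.03029 (2021).

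[17] R. J. Lipton, E. Markakis and A. Mehta, Playing large games using simple strategies, ACM EC (2003).

[18] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, ICML (2003).

[19] C. Ambühl, M. Mastrolilli and O. Svensson, Inapproximability results for maximum edge biclique, minimum linear arrangement, and sparsest cut, SIAM J. Comput. 40 (2011).

[20] P. Chalermsook, S. Heydrich, E. Holm and A. Karrenbauer, Nearly tight approximability results for minimum biclique cover and partition, ESA (2014).
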